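# Split Counts in Small Bayesian Forests Can Favour the Weakest Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual measure of variable importance in Bayesian additive regression trees (BART) is the share of splits that use each predictor. It is often computed with few trees, so that predictors have to compete. We determine who wins this competition when the number of trees $T$ is smaller than the number of active predictors $q$. Both numbers are fixed, the design is uniform, and the noise is Gaussian with known variance. For a linear mean whose coefficients have distinct magnitudes, and $T$ not dividing $q$, the importance of the *strongest* predictors tends to zero and the *weakest* active predictors jointly receive all of it. This follows from a limit theorem that gives the exact leading constants of the log marginal likelihood and of the number of leaves. The theorem holds for smooth means under a separability condition, which is automatic for linear means and for a single tree. It covers priors that use boundedly many predictors and either charge a logarithmic penalty per leaf or require polynomially many observations per leaf.

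*Keywords:* BART, Marginal Likelihood, Spike-and-Slab, Variable Importance, Variable Selection

## 1. Perspectives on Split-Count Variable Importance

Chipman et al. (2010) proposed ranking predictors by how often a Bayesian forest splits on them. They advised using few trees for this purpose, so that only useful predictors find room in the ensemble. Bleich et al. (2014) turned these inclusion proportions into selection rules. Liu, Ročková and Wang (2021) observed that importance measures of this kind lack theory, and that split shares respond to roughness as well as to relevance. They studied the posterior over subsets of predictors instead, using a spike-and-slab wrapper. Their discussion leaves a basic question open: when predictors compete for a few trees, which ones win?

Existing theory is too coarse to answer it. Contraction rates are known up to logarithmic factors (Linero and Yang, 2018; Ročková and Saha, 2019; Ročková and van der Pas, 2020; Jeong and Ročková, 2023). Under an assumed approximation gap, Liu et al. (2021) locate the number of leaves up to a constant factor. Tan et al. (2024) give a BIC expansion for a fixed ensemble of partitions. Closest to our question, Horiguchi et al. (2021) relate split counts to the jumps of the fitted main effects, and show by simulation that counts can misrank predictors. However, different ways of sharing predictors among trees can have the same rate. The posterior then chooses between them by the *constant* in the log marginal likelihood.

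We compute this constant, for a uniform design and under the conditions of Section 2. Three linear effects and two trees illustrate the outcome. One tree must resolve two predictors, which takes about $n^{1/2}$ leaves, while the other needs far fewer. The cheapest choice is to put the two weakest predictors together. Their tree then contains almost every split, and the strongest predictor has limiting importance zero.

To prove this we must exclude every other use of the trees. Trees may share a predictor, stagger their cuts, or exchange roles from place to place. We do so with a sharp approximation inequality for sums of trees, and with a matching small-ball bound for the overlapping leaves. For a single partition into rectangles, sharp constants involving products of derivatives are known in anisotropic approximation theory (Mirebeau, 2010, Chapter 1). Our locally regular grids and our use of the arithmetic–geometric mean inequality come from that tradition. The Jensen and Markov bounds on integrated likelihoods are standard (Ghosal et al., 2000).

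Section 2 describes the model and the priors. Section 3 states the results and Section 4 discusses their scope. The proofs are in the Supplemental Materials.

### 1.1. Notation

We write $|A|$ for cardinality or Lebesgue measure, and $n(A)$ for the number of design points in $A$. Boxes are products of intervals $[u,v)$. For a function $U_n$ of the forest, $U_n\rightsquigarrow u$ means that, for every $\eta>0$, the posterior probability of $|U_n-u|>\eta$ tends to zero in probability. The constant $C$ may change from line to line.

## 2. Bayesian Forests under Competition

We observe
$$Y_i=f_0(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
where the $x_i$ are uniform on $[0,1]^p$, the $\varepsilon_i$ are $\mathcal N(0,1)$, and all are independent. We allow $p\le n^C$. Throughout, we assume the following.

**(F)** The mean $f_0$ is a fixed continuously differentiable function of $q$ coordinates $\mathcal S_0$, and $\partial_jf_0\neq0$ almost everywhere for each $j\in\mathcal S_0$. The number of trees $T$ is fixed and $T<q$.

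A forest is a sum of $T$ tree-shaped step functions. It has $K=\sum_tK^t$ leaves and $N=K-T$ splits, of which $N_A$ use a variable in the set $A$. The inclusion proportion of Chipman et al. (2010) is
$$v_j=\mathbb E\big[N_{\{j\}}/N\,\big|\,\text{data}\big],\qquad\text{with } 0/0=0.$$

### 2.1. Prior Specification

**(P1)** The tree shapes are independent. For some $a,b\ge0$ and $c_n=o(\log n)$, and for all $k$,
$$\pi(K^t=k)\le \exp\{-(k-1)(a\log k+b\log n)+kc_n\}.$$
For each fixed $C$ there is $c_n'=o(\log n)$ such that every shape with $k\le n$ leaves and depth at most $\log_2k+C$ has probability at least
$$\exp\{-(k-1)(a\log k+b\log n)-kc_n'\}.$$

**(P2)** The forest uses at most $\bar q$ distinct variables, where $\bar q$ is fixed. Given the shapes, each labelling of the splits by elements of $\mathcal S_0$ has probability at least $n^{-C}e^{-CN}$. Cutpoints are then drawn from the root downwards, uniformly on the relevant side of the current node.

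**(P3)** Given the partitions, the leaf heights are independent $\mathcal N(0,\sigma_\beta^2)$, with $\sigma_\beta>0$ fixed.

**(P4)** Put $d=\lceil q/T\rceil\ge2$. Either $a+b>0$ and we set $\delta=0$, or the prior is conditioned on every leaf containing at least $n^\delta$ design points, for a fixed $\delta\in(0,2/(d+2))$.

Condition (P1) covers the usual priors on shapes (Section S.3). In the table, $0<\alpha<1$ and $\beta>0$.

| Prior on shapes | $a$ | $b$ |
|---|---|---|
| Split probability $\alpha(1+\text{depth})^{-\beta}$ (Chipman et al., 2010) | $0$ | $0$ |
| Split probability $\alpha^{1+\text{depth}}$ (after Ročková and Saha, 2019) | $\log_2(1/\alpha)$ | $0$ |
| Poisson size and uniform shape (after Denison et al., 1998) | $1$ | $0$ |
| $\pi(k)\propto n^{-Ck}$ and uniform shape (after Liu et al., 2021) | $0$ | $C$ |

For fixed $p$, condition (P2) allows uniformly chosen splitting variables, and also the Dirichlet prior of Linero (2018) with fixed hyperparameters. For $p>n$, it allows a spike-and-slab wrapper supported on $|\mathcal S|\le\bar q$ with $\pi(\mathcal S_0)\ge n^{-C}$.

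### 2.2. Allocating Predictors to Trees

**Definition 2.1 (Allocation).** An *allocation* $\mathcal P$ is a partition of $\mathcal S_0$ into $T$ possibly empty blocks of size at most $d$. The blocks of size exactly $d$ are *full*, and $\mathcal H(\mathcal P)$ denotes the set of full blocks.

Only full blocks matter to leading order. Their local costs, the least total local cost, and its integral are
$$w_B(x)=\prod_{j\in B}|\partial_jf_0(x)|^{2/(d+2)},\qquad w(x)=\min_{\mathcal P}\sum_{B\in\mathcal H(\mathcal P)}w_B(x),\qquad W=\int w.\tag{2}$$
Every allocation has a full block, so $W>0$. Put $W_B=\int w_B$. Let $\mathcal H^\star$ consist of the sets $B$ that are full blocks of a minimizer in (2) for a set of $x$ of positive measure.

**Definition 2.2 (Separability).** The mean $f_0$ is *$T$-separable* if some allocation $\mathcal P_0$ attains the minimum in (2) at every $x$, and $f_0(x)=\sum_{B\in\mathcal P_0}f_B(x_B)$ for continuously differentiable functions $f_B$.

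## 3. Posterior Limits under Competition

The prior enters the limits only through
$$\gamma=\gamma_0+\gamma_1,\qquad\gamma_0=\frac{ad}{d+2}+b,\qquad\gamma_1=\frac1{d+2}.$$
The scale of the number of leaves is
$$k_n=\Big(\frac{n}{12\gamma\log n}\Big)^{d/(d+2)}.$$
Let $Z_n$ be the marginal likelihood divided by the likelihood at $f_0$. We begin with two cases in which separability is automatic.

### 3.1. The Case of a Single Tree

**Theorem 3.1.** Assume (1), (F) and (P1)–(P4) with $T=1$. Then, with $W=\int\prod_{j\in\mathcal S_0}|\partial_jf_0|^{2/(q+2)}$,
$$\frac{\log Z_n}{k_n\log n}\to-\frac{\gamma(q+2)}2W\ \text{ in probability},\qquad \frac K{k_n}\rightsquigarrow W.$$
Moreover, $\sum_{j\notin\mathcal S_0}v_j\to0$ in probability.

*Proof.* Section S.2.

### 3.2. The Case of a Linear Mean

**Theorem 3.2 (Reversal of importance).** Assume (1) and (P1)–(P4). Suppose that $T<q$ are fixed, that $T$ does not divide $q$, and that
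$$f_0(x)=\theta_0+\sum_{j=1}^q\theta_jx_j,\qquad|\theta_1|>\dots>|\theta_q|>0.$$
Put $u=(d-1)(dT-q)\ge1$. Then, in probability,
$$v_1+\dots+v_u\to0\qquad\text{and}\qquad v_{u+1}+\dots+v_q\to1.$$
If also $T>q/2$, then for $1\le i\le q-T$,
$$v_{u+i}+v_{q+1-i}\to\frac{|\theta_{u+i}\,\theta_{q+1-i}|^{1/2}}{\sum_{l=1}^{q-T}|\theta_{u+l}\,\theta_{q+1-l}|^{1/2}}\quad\text{in probability}.$$

*Proof.* Section S.2.

**Remark 3.1.** With ten trees and eleven active predictors, the nine strongest have limiting importance zero. This holds however much of the variance they explain. For any fixed $t>0$, the rule that keeps $\{j:v_j>t\}$ discards all nine with probability tending to one.

### 3.3. The General Limit Theorem

The *type* of a leaf is the set of directions in which its side is at most $1/2$. Let $K_B$ be the number of leaves of type $B$.

**Theorem 3.3.** Assume (1), (F) and (P1)–(P4), and let $f_0$ be $T$-separable. Then:

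(a) $\log Z_n/(k_n\log n)\to-\gamma(d+2)W/2$ in probability.

(b) $K/k_n\rightsquigarrow W$, and the posterior probability that the forest uses every variable in $\mathcal S_0$ tends to one in probability.

(c) $N_A/N\rightsquigarrow0$, where $A$ is the set of all variables that belong to no block of $\mathcal H^\star$.

(d) If $\mathcal H^\star=\mathcal H(\mathcal P_0)$, then $K_B/k_n\rightsquigarrow W_B$ and $N_B/N\rightsquigarrow W_B/W$ for each $B\in\mathcal H^\star$.

*Proof.* Section S.1.

Split shares are bounded, so (c) and (d) also give the limits of the corresponding sums of the $v_j$.

**Example 3.1.** Let $T\ge2$, $q=T+1$ and $f_0=g(x_1,x_2)+\sum_{j=3}^qf_j(x_j)$. Suppose that, almost everywhere, both partial derivatives of $g$ are non-zero and smaller in modulus than every $f_j'$. Then $f_0$ is $T$-separable and $\mathcal H^\star=\{\{1,2\}\}$, so $v_1+v_2\to1$.

For $T=2$ this includes the test function $(x_1-\frac12)(x_2-\frac12)+\frac12(x_3-\frac12)$ of Horiguchi et al. (2021). There $x_3$ explains three quarters of the variance of $f_0$, and $v_3\to0$.

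**Remark 3.2.** Part (b) supports the preference of Liu et al. (2021) for recording *whether* a variable is used: that criterion loses no active variable. Part (d) is a warning about reading interactions from variables that share a branch. Under its conditions, almost every leaf involves $d\ge2$ variables, even when $f_0$ is linear.

## 4. Discussion

In the setting studied here, a small forest spends its splits on the predictors that have to share a tree. For linear means it assigns that role to the weakest ones. This is a property of the exact posterior, so better sampling would not remove it.

Our results have several limits. We determine the total share of each full block, but not how it is divided within the block. We do not treat $T\ge q$, dependent designs, or means that are not separable. Finally, the shape prior of Chipman et al. (2010) is covered only with a minimum leaf size $n^\delta$, although $\delta$ can be arbitrarily small. Without that restriction, very small leaves cost too little for a leading-order analysis to count them.

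# Supplemental Materials

## S.1. Proof of Theorem 3.3

Put $L=\log n$ and $r=k_n^{-1/d}$, so that $nr^2=12\gamma k_nL$. Define
$$J^\star=\frac{d+2}2W,\qquad\kappa=\frac{\gamma_0+\delta/(2T)}\gamma.$$
By (P4), $\kappa>0$. For a forest $f$, write
$$e=f-f_0,\qquad Q=\sum_ie(x_i)^2,\qquad\Lambda=\exp\Big\{\sum_i\varepsilon_ie(x_i)-Q/2\Big\}.$$

Let $\Pi$ be the prior before any conditioning. Let $\mathcal V$ be the leaf-size event in (P4), or the whole space if $\delta=0$. Forests without splits lie in $\mathcal V$, so $\Pi(\mathcal V)\ge1/n$ for large $n$. The denominator in $Z_n=\int_{\mathcal V}\Lambda\,d\Pi/\Pi(\mathcal V)$ is therefore negligible.

"With high probability" means with probability tending to one. We use the standard bound $\mathbb P(\chi^2_m>2m+3t)\le e^{-t}$. We also use that, for a standard Gaussian vector $\xi$, any matrix $H$ and any vector $y$,
$$\mathbb E\,e^{-\|H\xi-y\|^2/2}\le\det(I+HH')^{-1/2}.\tag{S1}$$

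### S.1.1. Prior Concentration

**Lemma S.1.** For every $\eta>0$, with high probability $\int_{\mathcal V}\Lambda\,d\Pi\ge\exp\{-\gamma k_nL(J^\star+\eta)\}$.

*Proof.* Give each block of $\mathcal P_0$ its own tree, and fix an integer $m$. For a full block $B$, divide $[0,1]^B$ into $m^d$ equal cubes. On each cube put
$$b_j=1/m+\max|\partial_jf_B|,\qquad\bar w_B=\Big(\prod_{j\in B}b_j\Big)^{2/(d+2)}.$$
Subdivide the cube by a regular grid with sides $(1+o(1))r\bar w_B^{1/2}/b_j$. Each grid box has volume $(1+o(1))/(k_n\bar w_B)$.

For each remaining block use a regular grid of mesh $(1+o(1))r/L$. It has $O((L/r)^{d-1})=o(k_n/L)$ boxes. Altogether there are $(\bar W+o(1))k_n$ boxes, where $\bar W=\sum_B\int\bar w_B$, the sum being over full blocks. By separability, $\bar W\to W$ as $m\to\infty$.

Build each grid by first forming the cubes and then halving ranges of grid indices, one coordinate after another. A resulting tree with $k$ leaves has depth at most $\log_2k+O(1)$. Let $\mathcal N$ be the set of forests with these shapes and labels in which:

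- each cutpoint is within $r/L^2$ of its grid value;
- each height is within $r/L$ of the value of $f_B$ at the centre of the corresponding grid box.

We now bound $-\log\Pi(\mathcal N)$. Shapes and labels contribute at most $(\gamma_0+o(1))L$ per leaf. Heights contribute $\log(L/r)+O(1)=(\gamma_1+o(1))L$ per leaf. In the tree of a full block, a cutpoint in a node spanning $i$ grid intervals contributes at most $\log(CiL^2)$. Over the repeated halving of $i_0$ intervals, the terms $\log i$ sum to $O(i_0)$. The other cutpoints number $o(k_n/L)$ and contribute $O(L)$ each. All cutpoints together thus contribute $O(k_n\log L)$, and
$$-\log\Pi(\mathcal N)\le(\bar W+o(1))\gamma k_nL.$$

A first-order expansion on each leaf shows that, uniformly over $\mathcal N$, the error of each tree is $O(r)$ and has mean $o(r)$. Its mean square is at most $(dr^2/12)\int\bar w_B+o(r^2)$ for a full block, and is $o(r^2)$ otherwise. These errors depend on disjoint sets of coordinates. Hence
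$$\frac n2\int e^2\le\frac d2(\bar W+o(1))\gamma k_nL.$$

Every leaf of a forest in $\mathcal N$ contains the central half of its grid box, which has volume at least $1/(Ck_n)$. Since $n/k_n\gg n^\delta$, Chernoff's bound gives $\mathcal N\subset\mathcal V$ with high probability.

By Jensen's inequality, $\log\int_{\mathcal N}\Lambda\,d\Pi$ is at least $\log\Pi(\mathcal N)$ plus the prior average of $\log\Lambda$ over $\mathcal N$. This average is a sum of $n$ independent terms, each of variance $O(r^2)$. It therefore differs from its mean by $O_P(\sqrt n\,r)=o_P(k_nL)$. Taking $m$ large completes the proof. ∎

### S.1.2. Reduction to a Sieve

Convexity gives $\sum_tK^t\log K^t\ge K\log(K/T)\ge K\log k_n-Tk_n$. Hence (P1) implies, uniformly in $k$,
$$\Pi(K=k)\le\exp\{-(\gamma_0-o(1))kL+O(k_n)\}.\tag{S2}$$

**Lemma S.2.** There is $M\ge1$ such that the sieve $\mathcal F_n=\mathcal V\cap\{K\le Mk_n,\ Q\le Mk_nL^2\}$ satisfies, with high probability,
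$$\int_{\mathcal V\setminus\mathcal F_n}\Lambda\,d\Pi\le\exp\{-\gamma k_nL(J^\star+1)\}.$$

*Proof.* Given the design, the vector $(e(x_i))_i$ of a forest with $k$ leaves lies in one of at most $\{8p(n+1)\}^k$ linear spaces, each of dimension at most $k+1$. With high probability, for all $k$, the projection of the noise on each of these spaces has squared norm at most $CkL$. Then
$$\log\Lambda\le\sqrt{CKLQ}-Q/2\le CKL-Q/4.$$
Forests with $Q>\max(K,k_n)L^2$ therefore contribute at most $e^{-k_nL^2/8}$.

It remains to treat $K=k>Mk_n$ with $Q\le kL^2$. If $\delta>0$, fix partitions satisfying $\mathcal V$ and apply (S1) to the heights of a tree with at least $k/T$ leaves. This gives
$$\Pi(Q\le kL^2\mid\text{partitions})\le e^k(1+2\sigma_\beta^2n^\delta/L^2)^{-k/(2T)}.$$
Together with (S2), in both cases of (P4),
$$\Pi(\mathcal V,\ K=k,\ Q\le kL^2)\le e^{-(\kappa\gamma-o(1))kL}.$$
Choose $M$ with $\kappa M>J^\star+2$ and sum over $k$. Since $\Lambda$ has mean one given the design, Markov's inequality finishes the proof. ∎

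### S.1.3. Entropy of Skeletons

From now on $K\le Mk_n$. Describing all cutpoints precisely would cost entropy of order $k_nL$, which would affect the constant. We therefore use a coarser description.

Each leaf of volume at least $1/(Lk_n)$ is given a *core*, as follows. For a side of length $\ell$, take the largest power of two not exceeding $\ell/L$. Shrink the side to the union of the dyadic intervals of that length which it contains. A side $[0,1)$ is unchanged, and any other side loses a fraction at most $2/L$.

The *skeleton* lists the cores of each tree. Cores of different trees count as distinct even when they coincide as sets. Let $G$ be the set of points that lie in a core of every tree.

**Lemma S.3.** We have $|G|\ge1-C/L$. There are at most $n^C$ possible cores and at most $\exp(Ck_n\log L)$ possible skeletons.

*Proof.* Leaves without cores have total volume at most $M/L$. Shrinking removes at most $2\bar qT/L$. This proves the first claim.

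There are at most $(p+1)^{\bar q}$ choices for the variables used. Fix one. A core then has $O(L^{\bar q})$ choices of dyadic meshes. Given the meshes, it has at most $(2L)^{\bar q}Lk_n$ positions and $(2L)^{\bar q}$ choices of side lengths. This makes at most $k_nL^C$ cores. Each tree selects at most $Mk_n$ of them, which can be done in $\exp(O(k_n\log L))$ ways. ∎

### S.1.4. The Cost of a Forest

This subsection is deterministic. Lay an auxiliary grid of mesh $h=1/\lceil1/(Lr)\rceil$ on the coordinates $\mathcal S_0$. A *cell* is a non-empty intersection of one grid cube with one core from each tree. The cells are boxes that partition $G$, and $f$ is constant on each.

For $x\in G$ and $j\in\mathcal S_0$, let $\ell_j(x)\le h$ be the $j$th side of the cell containing $x$. Let $g_j(x)$ be the infimum of $|\partial_jf_0|$ over the grid cube containing $x$. Then $g_j\to|\partial_jf_0|$ uniformly. Define the *distortion*
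$$D=\frac12\int_G\sum_{j\in\mathcal S_0}y_j^2,\qquad y_j=g_j\ell_j/r.$$

The left endpoint of the $j$th side of a cell comes from one of its $T$ cores or from its grid cube. We say that this box *owns* $j$ on the cell. Ties are broken in a fixed order.

A core $\Omega$ is *thin* in direction $j$ if its $j$th side is at most $L^6r$. Let $B(\Omega)$ be its set of thin directions. Its volume is at least $1/(2Lk_n)$, which exceeds $(L^6r)^{d+1}$ for large $n$. Hence $|B(\Omega)|\le d$.

Call $\Omega$ *full* if $B(\Omega)$ consists of $d$ elements of $\mathcal S_0$. The *corner set* $F(\Omega)$ of a full core consists of the points of $G\cap\Omega$ such that:

- $\Omega$ owns every $j\in B(\Omega)$ at the point;
- no other core containing the point has the same set of thin directions.

A full core, and its leaf, is *effective* if $|F(\Omega)|\ge1/(Lk_n)$. Let $E$ be the number of effective cores. The *cost* of the forest is
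$$J=D+\frac E{k_n}+\kappa\,\frac{K-E}{k_n}.$$
It depends only on the skeleton and on $K$.

**Lemma S.4.** Along any sequence of forests with $n\to\infty$ and $K\le Mk_n$, we have $\liminf J\ge J^\star$. If $J\to J^\star$, then the forests eventually use all of $\mathcal S_0$, and the limits in Theorem 3.3(b)–(d) hold along the sequence as ordinary limits.

*Proof.* We may assume that $D$ is bounded.

*Step 1: most points determine an allocation.* Call $x\in G$ *good* if three conditions hold: the grid owns nothing at $x$; cores own only thin directions at $x$; and $x$ is in no corner set of a non-effective core. We show that each condition fails on a set of measure $o(1)$.

For the first condition, fix $j\in\mathcal S_0$. By (F), the set $\{g_j\le L^{-1/4}\}$ has measure $o(1)$. The set where $g_j>L^{-1/4}$ and $\ell_j>L^{1/2}r$ has measure at most $2DL^{-1/2}$. Any other point at which the grid owns $j$ lies within $L^{1/2}r$ of a grid hyperplane, and such points have measure $O(L^{-1/2})$.

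For the second condition, a core can own $j$ only within distance $h$ of its left face. If it is not thin in $j$, this is a fraction at most $L^{-5}$ of its volume. For the third, non-effective corner sets have total measure at most $M/L$.

Put $\mathcal H(x)=\{B(\Omega):\Omega\text{ effective},\ x\in F(\Omega)\}$. We claim that, at a good point, $\mathcal H(x)$ is the set of full blocks of an allocation.

The sets $A_1,\dots,A_T$ owned by the $T$ cores at $x$ form an allocation. If $|A_t|=d$, the core $\Omega_t$ is full and $B(\Omega_t)=A_t$. Suppose that $x\notin F(\Omega_t)$. Then the core of another tree $t'$ has the same thin directions, which forces $A_{t'}=\emptyset$. Move one variable from $A_t$ to $A_{t'}$. Since $d\ge2$, neither block is now full. Distinct $t$ give distinct $t'$, so all these moves can be made together. This proves the claim.

In particular, every $j\in\mathcal S_0$ is a thin direction of some core, so the forest uses it.

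*Step 2: each leaf is charged at most once.* Let $\Omega$ be effective and write $B=B(\Omega)$. The set $F(\Omega)$ is a union of cells. In the coordinates $B$, all of them have the same lower corner as $\Omega$. As the cells are disjoint, their projections on the remaining coordinates must be disjoint.

Put $z=r^d/\prod_{j\in B}\ell_j$ on $F(\Omega)$. It follows that
$$\rho(\Omega):=k_n\int_{F(\Omega)}z\tag{S3}$$
is the measure of the projection of $F(\Omega)$. Thus $\rho(\Omega)$ is at most the product of the sides of $\Omega$ outside $B$, and in particular $\rho(\Omega)\le1$.

*Step 3: the sharp inequality.* Let $\underline w_B=\prod_{j\in B}g_j^{2/(d+2)}$, which tends to $w_B$ uniformly. On $F(\Omega)$ define
$$\Gamma=\frac12\sum_{j\in B}y_j^2+z-\frac{d+2}2\,\underline w_B.$$
Since $z\prod_{j\in B}y_j=\underline w_B^{(d+2)/2}$, the arithmetic–geometric mean inequality gives
$$\Gamma\ge\underline w_B\,\phi(z/\underline w_B),\qquad\phi(t)=\tfrac d2t^{-2/d}+t-\tfrac{d+2}2.$$
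When $\underline w_B=0$ we have $\Gamma\ge z$ instead. The function $\phi$ is convex, non-negative and vanishes only at $1$. Hence $\Gamma\ge0$, and for every $\eta>0$ there is $C_\eta$ with
$$|z-\underline w_B|\le\eta\,\underline w_B+C_\eta\Gamma.\tag{S4}$$

For fixed $j$, the sets $F(\Omega)$ with $j\in B(\Omega)$ are disjoint. So $D$ is at least the sum, over effective cores, of $\frac12\int_{F(\Omega)}\sum_{j\in B(\Omega)}y_j^2$. Using (S3) and Step 1, we obtain
$$\begin{aligned}J-J^\star\ \ge\ &\kappa\frac{K-E}{k_n}+\sum_\Omega\frac{1-\rho(\Omega)}{k_n}+\sum_\Omega\int_{F(\Omega)}\Gamma\\&+\frac{d+2}2\int_{\text{good}}\Big(\sum_{B\in\mathcal H(x)}w_B-w\Big)-o(1),\end{aligned}\tag{S5}$$
where $\Omega$ runs over effective cores. All four terms are non-negative, the last by Step 1. Hence $\liminf J\ge J^\star$.

*Step 4: near equality.* Suppose $J\to J^\star$. Then all four terms in (S5) tend to zero.

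An effective leaf with $\rho(\Omega)>1/2$ has type $B(\Omega)$. By the first two terms, all but $o(k_n)$ leaves are of this kind. The third term, with (S3) and (S4), then gives
$$K_B/k_n=\int\mathbb 1\{B\in\mathcal H(x)\}\,w_B(x)\,dx+o(1)\tag{S6}$$
for every $B\subset\mathcal S_0$ of size $d$. Summing over $B$ and using the fourth term gives $K/k_n\to W$.

There are finitely many allocations. So at each $x$, every non-minimizing allocation exceeds $w(x)$ by at least some $\Delta(x)>0$. Since $|\{\Delta\le t\}|\to0$ as $t\to0$, the fourth term shows that $\mathcal H(x)$ comes from a minimizer outside a set of measure $o(1)$. By (S6), $K_B=o(k_n)$ for $B\notin\mathcal H^\star$.

Suppose that $\mathcal H^\star=\mathcal H(\mathcal P_0)$. Each $w_B$ is positive almost everywhere, so at almost every $x$ each minimizer has exactly these full blocks. Then (S6) gives $K_B/k_n\to W_B$ for $B\in\mathcal H^\star$.

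*Step 5: from leaves to splits.* For any set $A$ of variables,
$$N_A\le\#\{\text{leaves whose type meets }A\}.\tag{S7}$$
To see this, label the children of each split as shorter and longer, breaking ties arbitrarily. From a split on a variable in $A$, step to the shorter child. Then take the longer child at every later split on $A$, and the left child at other splits. The leaf reached has a type that meets $A$. It also determines the starting split, which is the last split on $A$ at which its path takes the shorter child. This proves (S7).

Since $N/k_n\to W>0$, (S7) gives (c). Under the condition in (d), the blocks of $\mathcal H^\star$ are disjoint, so (S7) gives $N_B\le(W_B+o(1))k_n$ for each. By (c), these counts sum to $(W+o(1))k_n$. As $W=\sum_{B\in\mathcal H^\star}W_B$, each bound is asymptotically an equality. ∎

### S.1.5. Prior Anticoncentration

Leaves of different trees overlap, so their heights are not separately identified. The next lemma shows that the effective leaves nevertheless pay their full Occam factors.

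**Lemma S.5.** With high probability, uniformly over partitions that satisfy $\mathcal V$ and $K\le Mk_n$,
$$\Pi(Q\le Mk_nL^2\mid\text{partitions})\le\exp\Big\{-\gamma_1EL-\frac\delta{2T}(K-E)L+o(k_nL)\Big\}.$$

*Proof.* We first record two properties of the design, which hold with high probability.

(i) In every skeleton, all but $2Tk_n/L^2$ effective cores satisfy $n(F(\Omega))\ge n/(2Lk_n)$.

Indeed, by Lemma S.3 there are $\exp(O(k_n\log L))$ unions of corner sets taken from one tree of one skeleton. By Hoeffding's inequality, the empirical measure of each union is within $L^{-3}$ of its volume. If $m$ effective cores of one tree violate the bound, their union has a deficit of at least $m/(2Lk_n)$. Hence $m\le2k_n/L^2$.

(ii) For a full core $\Omega$, let $\Omega^\circ\supset F(\Omega)$ be its part within distance $h$ of the left face in every thin direction. For any possible core $\Omega'$ with $|\Omega^\circ\cap\Omega'|\le L^{-4}/k_n$, we have $n(\Omega^\circ\cap\Omega')\le2nL^{-4}/k_n$.

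This follows from Chernoff's bound, because there are at most $n^C$ such pairs.

*Linear measurements.* Discard the leaves of volume above $L/k_n$. There are at most $Tk_n/L$ of them. Let $I_1$ be the set of remaining effective leaves that satisfy the bound in (i), so that $|I_1|=E-o(k_n)$. For $i\in I_1$, let $F_i$ be its corner set.

If $\delta=0$, let $I_2$ be empty. Otherwise, let $I_2$ be the remaining non-effective leaves of a tree that has the most of them. Then $|I_2|\ge(K-E)/T-o(k_n)$. For $i\in I_2$, let $F_i$ be the leaf itself, so that $n(F_i)\ge n^\delta$.

Condition on all heights outside $I_1\cup I_2$. Let $\psi_i$ be the mean of $e$ over the design points in $F_i$. Then $\psi=\sigma_\beta A\xi-y$, where $\xi$ is standard Gaussian and $y$ is fixed. Here $A_{ii'}$ is the fraction of the design points of $F_i$ that lie in leaf $i'$. The entries of $A$ lie in $[0,1]$, its diagonal entries equal one, and its rows sum to at most $T$. A point lies in at most $T$ of the sets $F_i$, so
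$$Q\ge T^{-1}\sum_in(F_i)\psi_i^2.$$
Let $R$ be the diagonal matrix with entries $2\sigma_\beta^2n(F_i)/(TL^2)$. Markov's inequality for $e^{-Q/L^2}$ and (S1) bound the probability in the lemma by
$$e^{Mk_n}\det(I+R^{1/2}AA'R^{1/2})^{-1/2}.\tag{S8}$$

*Most singular values of $A$ are not small.* Let $i\in I_1$ have core $\Omega$, and let $i'\ne i$. By the definition of corner sets, $A_{ii'}=0$ unless leaf $i'$ has a core $\Omega'$ with $B(\Omega')\ne B(\Omega)$. In that case one of the following holds.

- $\Omega'$ is thin in a direction outside $B(\Omega)$. Then $|\Omega^\circ\cap\Omega'|\le h^dL^6r$.
- $\Omega'$ is not thin in some direction of $B(\Omega)$. Then $|\Omega^\circ\cap\Omega'|\le L^{-5}|\Omega'|$.

Both bounds are at most $L^{-4}/k_n$ for large $n$. By (i) and (ii), $A_{ii'}\le4L^{-3}$.

Write $A=I+A_1+A_2$, where $A_1$ holds the off-diagonal entries of the rows in $I_1$. The squared Frobenius norm of $A_1$ is $O(k_n/L^3)$. So only $O(k_n/L)$ of its singular values exceed $1/L$.

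The leaves in $I_2$ are disjoint. Hence $A_2$ is supported on rows in $I_2$ and columns in $I_1$, and $A_2^2=0$. Thus $(I+A_2)^{-1}=I-A_2$, which has squared Frobenius norm $O(k_n)$. So only $O(k_n/L^2)$ singular values of $I+A_2$ are below $2/L$.

By Weyl's inequalities, all but $O(k_n/L)$ singular values of $A$ are at least $1/L$.

*The determinant.* There is therefore an orthogonal projection $P$ of rank $O(k_n/L)$ with $AA'+P\succeq L^{-2}I$. Since $\|R\|\le n$ for large $n$, adding $R^{1/2}PR^{1/2}$ raises the log determinant in (S8) by at most $O(k_n)$. Hence
$$\log\det(I+R^{1/2}AA'R^{1/2})\ge\log\det(R/L^2)-O(k_n).$$
The diagonal entries of $R/L^2$ are at least $n^{2\gamma_1-o(1)}$ on $I_1$ and at least $n^{\delta-o(1)}$ on $I_2$. Substituting into (S8) proves the lemma. ∎

### S.1.6. The Likelihood on a Skeleton

Define $Q_G$ and $\Lambda_G$ like $Q$ and $\Lambda$, using only the observations with $x_i\in G$.

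**Lemma S.6.** With high probability, uniformly over forests with $K\le Mk_n$,
$$\log\Lambda_G\le-(1-o(1))\gamma k_nLD+o(k_nL).$$

*Proof.* On a cell, the main effects of $f_0$ under the uniform law are orthogonal. If $g_j>0$, the $j$th main effect has a derivative of constant sign and modulus at least $g_j$. The variance of $f_0$ on the cell is therefore at least $\sum_jg_j^2\ell_j^2/12$.

Let $\tau=Ch$ bound the oscillation of $f_0$ on a grid cube. On a cell, move the constant value of $f$ to the nearest point of the closed range of $f_0$. This does not increase $|e|$ anywhere on the cell, and it makes $|e|\le\tau$. Hence every forest satisfies
$$\int_G\min(e^2,\tau^2)\ge r^2D/6.\tag{S9}$$

Fix a skeleton. On $G$, the sets $\{e>t\}$ and $\{-e>t\}$ are positivity sets of functions from a linear space of dimension at most $V=Mk_n+2$. They therefore form a class of VC dimension at most $V$. For such a class, the largest gap between empirical measure and volume exceeds $s$ with probability at most $8(n+1)^Ve^{-ns^2/32}$ (Devroye et al., 1996, Chapters 12 and 13).

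Take $s=L^{-3}$ and a union bound over skeletons. Integrating over levels and using (S9) gives
$$Q_G/2\ge nr^2D/12-n\tau^2L^{-3}=\gamma k_nLD-O(k_n).$$

Given the design and the skeleton, the vector $(e(x_i)\mathbb 1_G(x_i))_i$ lies in a fixed space of dimension at most $V$. By Lemma S.3, with high probability the projections of the noise on all these spaces have squared norm at most $\chi=Ck_n\log L$. Therefore
$$\log\Lambda_G\le\sqrt{\chi Q_G}-Q_G/2\le-(1-L^{-1/2})Q_G/2+L^{1/2}\chi/2.$$
The last term is $o(k_nL)$. ∎

### S.1.7. Completion of the Proof

Divide $\mathcal F_n$ into classes $\mathcal C$ according to the skeleton and the value of $K$. There are $\exp(o(k_nL))$ classes. On each class $G$ and $J$ are constant, and no class depends on the noise.

Given the design and the noise inside $G$, the conditional mean of $\int_{\mathcal C}\Lambda\,d\Pi$ is $\int_{\mathcal C}\Lambda_G\,d\Pi$. By Markov's inequality and a union bound, with high probability every class satisfies
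$$\int_{\mathcal C}\Lambda\,d\Pi\le e^{o(k_nL)}\int_{\mathcal C}\Lambda_G\,d\Pi.$$
Bound $\Lambda_G$ by Lemma S.6, and bound $\Pi(\mathcal C)$ by (S2) and Lemma S.5. Since
$$\gamma_0K+\gamma_1E+\frac\delta{2T}(K-E)=\gamma\{E+\kappa(K-E)\},$$
we obtain, uniformly over classes,
$$\int_{\mathcal C}\Lambda\,d\Pi\le\exp\big\{-\gamma k_nL\,[\min(J,J^\star+1)-o(1)]\big\}.\tag{S10}$$

By Lemma S.4, $J\ge J^\star-o(1)$ uniformly. Summing (S10) and using Lemma S.2 gives the upper bound in (a). Lemma S.1 gives the lower bound.

Now fix $\eta>0$. Consider the forests with $K\le Mk_n$ that omit an active variable, or that deviate by more than $\eta$ from one of the limits in (b)–(d). There is $\eta'\in(0,1)$ such that all of them have $J\ge J^\star+\eta'$ for large $n$. Otherwise a subsequence of such forests would contradict Lemma S.4. By (S10) and Lemmas S.1 and S.2, the posterior probability of these forests, together with those outside the sieve, is at most $\exp(-\gamma\eta'k_nL/2)$ with high probability. This proves (b)–(d). ∎

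## S.2. Proof of Theorems 3.1 and 3.2

If $T=1$, the only allocation is $\{\mathcal S_0\}$. Every $f_0$ satisfying (F) is then separable, and Theorem 3.1 follows from Theorem 3.3.

If $f_0$ is linear, each $w_B$ is constant and $f_0$ is additive over every allocation. So $f_0$ is $T$-separable, and it remains to find the minimizers in (2).

Put $s=q-(d-1)T$. Every allocation has at least $s$ full blocks. If it has more, some block has size at most $d-2$. Moving a variable there from a full block lowers the cost. A minimizer therefore has exactly $s$ full blocks, and $q-sd=u$ variables lie outside them.

If a variable in a full block had a larger $|\theta_j|$ than one of these $u$ variables, exchanging the two would lower the cost. The full blocks of every minimizer thus cover exactly $\{u+1,\dots,q\}$. Theorem 3.3(b) and (c) give the first two limits.

If $T>q/2$, then $d=2$ and $s=q-T$, and the full blocks are pairs. Put $t_j=|\theta_j|^{1/2}$. Suppose that $u+1$ is paired with $i\ne q$, and $q$ with $l$. Replacing these pairs by $\{u+1,q\}$ and $\{i,l\}$ lowers the cost by
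$$(t_{u+1}-t_l)(t_i-t_q)>0.$$
By induction, the unique optimal pairs are $\{u+i,\,q+1-i\}$ for $1\le i\le s$. Theorem 3.3(d) gives their shares. ∎

## S.3. Verification of (P1)

There are at most $4^k$ shapes with $k$ leaves. Together with $\log k!=k\log k+O(k)$, this settles the two priors with uniform shapes.

For split probability $\alpha(1+\text{depth})^{-\beta}$, the upper bound is trivial. A shape with $k\le n$ leaves and depth $O(\log n)$ has probability at least $\exp(-Ck\log\log n)$, which gives the lower bound.

For split probability $\alpha^{1+\text{depth}}$, let $S$ be the sum of $1+\text{depth}$ over the internal nodes. The probability of the shape lies between $\alpha^S(1-\alpha)^k$ and $\alpha^S$. The sum of the leaf depths is $S+k-1$, and it is always at least $k\log_2k$. For shapes of depth at most $\log_2k+C$, it is at most $k\log_2k+Ck$. This gives (P1) with $a=\log_2(1/\alpha)$ and $b=0$. ∎
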